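# Learning from a Single Markovian Trajectory: Short Proofs and a Corrected Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-convex stochastic optimization when all samples lie on one trajectory of a Markov chain. Sun and Wei state lower bounds of $\Omega(\tau\epsilon^{-4})$ and $\Omega(\tau\epsilon^{-3})$ samples for smooth and mean-squared smooth objectives, and an $O(\epsilon^{-3})$ guarantee for their algorithm MaC-SPIDER. We first derive both lower rates from one elementary function on a two-state chain, without using any earlier hard instance. Their statement needs a correction: it takes $\tau$ to be a hitting time, and we show that it is then false. We prove it for the mixing time, with sharp dependence on every parameter. We then give a short proof of the MaC-SPIDER guarantee under its original assumptions and parameters, with accuracy $3\epsilon$ in place of $7\epsilon$.

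## 1 Introduction

In reinforcement learning and decentralized optimization, data often come from a Markov chain that cannot be restarted. Stochastic gradients are then biased and correlated. Sun and Wei [13] ask how many such samples are needed to find an approximate critical point. Their answer consists of lower bounds (their Theorem 3.1) and an upper bound (their Theorem 4.4).

Their lower-bound argument imports the hard function of [4] and the smoothed progress indicator of [1]. It also uses two oracles, a long cyclic chain, an exponential moment bound and a reduction for batches. We show that none of these is needed. Our contributions are the following.

- We prove both lower rates with a single instance, for chains with mixing time $O(\tau)$. The new step is to apply one Huber function to a whole vector of links between coordinates. The resulting gradient is bounded in every dimension, so the oracle need not track the algorithm's progress.
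- We show that the hitting-time statement printed in [13] cannot be proved: under its hypothesis $O(\epsilon^{-2})$ samples suffice. We also show that our corrected bounds are tight.
- We prove Theorem 4.4 of [13] in full. One geometric series and one orthogonality argument replace its term-by-term covariance estimates and its error recursion.

**Variance reduction for non-convex stochastic optimization.** The recursive estimator and its analysis with normalized steps are due to Fang et al. [8]. Markovian batch averages were bounded in [3, 6] for uniformly bounded noise, and in [13] under a stationary variance bound. Peng [12] treats a projection-free method with bounded noise. Both [12] and [13] absorb the bias into a recursion by Young's inequality. Our geometric series is the classical solution of Poisson's equation [11]. Our tightness argument compares delayed samples with a stationary chain, as in [6].

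**Lower bounds for stochastic optimization.** A chain of differences plus a separable potential appears in Carmon et al. [5]. Revealing coordinates with probability $q$ and weight $1/q$, and the final rescaling, come from Arjevani et al. [1]. Splitting links by parity goes back to distributed optimization [2]. Even [7] used it for Markov sampling, and Beznosikov et al. [3] used it with a two-state chain for strongly convex problems.

One-sided Huber functions are applied link by link in convex lower bounds; see [10], which credits Jung et al. The closest non-convex construction we know is that of Song and Xu [15]. They damp the coupling term with products of smooth gates and, as we do, count successes by Markov's inequality. Rates of order $\epsilon^{-2}$ for finite chains are already known from [7, 14].

## 2 Problem Formulation

Let $s_0,s_1,\dots$ be an irreducible aperiodic Markov chain on a finite set $\mathcal S$, with transition matrix $P$, stationary law $\pi$ and arbitrary initial state. The samples are $s_1,s_2,\dots$. For
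$$F(x)=\mathbb E_{s\sim\pi}f(x;s),\qquad g(x;s)=\nabla f(x;s),$$
we seek $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$.

### 2.1 Function class

The class $\mathcal F(\Delta,L)$ consists of the functions $F:\mathbb R^d\to\mathbb R$, in any dimension, with $L$-Lipschitz gradient and $F(0)-\inf F\le\Delta$.

### 2.2 Algorithm class

An algorithm, possibly randomized, is *zero-respecting* if its queries and output are supported on coordinates that were nonzero in earlier answers. In the class $\mathbf A_{zr}(M)$ of [13], each iteration of such an algorithm fixes $M$ points and evaluates gradients there on the next stretch of the trajectory.

Our lower bounds allow more. While $s_n$ is the current sample, the algorithm may make any finite number of adaptive zero-respecting queries to $g(\cdot\,;s_n)$. This covers every $M$ and every batch size.

### 2.3 Markov-chain classes

With $\tau_w=\min\{n\ge1:s_n=w\}$, put
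$$\tau_{hit}=\max_{v,w}\mathbb E[\tau_w\mid s_0=v],\qquad \tau_{mix}=\min\Big\{k\ge1:\max_s d_{TV}(P^k(s,\cdot),\pi)\le\tfrac14\Big\}.$$
For $\tau\ge1$, the *hitting class* is given by $\tau_{hit}\le c_0\tau$ and the *mixing class* by $\tau_{mix}\le c_0\tau$. The numerical constant $c_0$ is unspecified in [13]. We take $c_0=3$.

### 2.4 Oracle classes

**Assumption 2.1.** For all $x$, $\ \mathbb E_\pi\|g(x;s)-\nabla F(x)\|^2\le\sigma^2$.

**Assumption 2.2.** For all $x,y$, $\ \mathbb E_\pi\|g(x;s)-g(y;s)\|^2\le\bar L^2\|x-y\|^2$.

The *smooth setting* requires $F\in\mathcal F(\Delta,L)$ and Assumption 2.1. The *mean-squared smooth setting* requires $F\in\mathcal F(\Delta,\bar L)$ and both assumptions.

### 2.5 Sample complexity measures

For each instance, take the least number of samples with which some algorithm in $\mathbf A_{zr}(M)$ achieves $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$. Then take the supremum over instances. This is the order of quantifiers in [13, (5)–(6)]. We write $N^\epsilon$ for the result in the smooth setting and $\bar N^\epsilon$ in the mean-squared smooth setting. A subscript indicates the class of chains.

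## 3 Algorithm-independent Lower Bounds

The following theorem is proved in Appendices A and B.

**Theorem 3.1.** *Let $M\ge1$, $\tau\ge1$, $0<\epsilon\le\sigma/6$ and $c=10^{-5}$. If $L\Delta\ge1200\epsilon^2$, then*
$$N^\epsilon_{mix}\ge c\left(\frac{\tau L\Delta}{\epsilon^2}+\frac{\tau L\Delta\sigma^2}{\epsilon^4}\right).$$
*If $\bar L\Delta\ge300\sigma\epsilon$, then*
$$\bar N^\epsilon_{mix}\ge c\left(\frac{\tau\bar L\Delta}{\epsilon^2}+\frac{\tau\bar L\Delta\sigma}{\epsilon^3}\right).$$
*In each case the first term is also a lower bound for the hitting class.*

**Remark 3.2.** Theorem 3.1 of [13] asserts
$$N^\epsilon_{hit}=\Omega\Big(\frac{\tau L\Delta}{\epsilon^2}+\frac{\tau\sigma^2}{\epsilon^4}\min\{c_1\sigma^2,c_2L\Delta\}\Big),\qquad \bar N^\epsilon_{hit}=\Omega\Big(\frac{\tau\bar L\Delta}{\epsilon}+\frac{\tau\bar L\Delta\sigma^2}{\epsilon^3}\Big).\tag{1}$$
For the mixing class, our theorem gives the first bound and removes its minimum. For $\epsilon\le1$ it gives the second up to a factor $\max\{1,\sigma\}$, which is unavoidable by Proposition 4.4. At $\tau=1$ our samples are i.i.d., so we also recover the two zero-respecting rates of [1].

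The hitting class has to be abandoned, as Appendix C shows.

**Proposition 3.3.** *For every $M$ and every choice of $c_0$,*
$$N^\epsilon_{hit}\le\lceil2c_0^2\tau^2\rceil\,\lceil4L\Delta/\epsilon^2\rceil,$$
*and likewise for $\bar N^\epsilon_{hit}$ with $\bar L$. Hence both claims in (1) fail as $\epsilon\to0$.*

The argument in [13] breaks in its Appendix A.1. The chain there has a state that is entered with probability at most $q$ per step, where $q$ is later chosen of order $\epsilon^2/\sigma^2$. Its hitting time is therefore at least $1/q$, which is not $O(\tau)$.

## 4 Min-max Optimality for Mean-squared Smooth Functions

We recall the algorithm of [13]. As in the analysis there, both gradients in a difference use the same sample. Proofs for this section are in Appendix D.

**Algorithm 1 (MaC-SPIDER).** Given $x_0$, repeat for $t=0,\dots,T-1$:

1. If $r$ divides $t$, let $v_t$ be the average of $g(x_t;s)$ over the next $M_1$ samples.
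2. Otherwise, let $v_t-v_{t-1}$ be the average of $g(x_t;s)-g(x_{t-1};s)$ over the next $M_2$ samples.
3. Set $x_{t+1}=x_t-\eta_tv_t$, where $\eta_t=\min\{1/(8\bar L),\ \epsilon/(4\bar L\|v_t\|)\}$.

Return $\tilde x_T$, chosen uniformly from $x_0,\dots,x_{T-1}$.

Write $\pi_{min}=\min_s\pi(s)$, $\ \kappa=\tau_{mix}/\sqrt{\pi_{min}}$ and $\|h\|_\pi^2=\mathbb E_\pi\|h(s)\|^2$. One lemma handles both kinds of batch.

**Lemma 4.1.** *Let $h:\mathcal S\to\mathbb R^d$ satisfy $\mathbb E_\pi h=0$ and $\|h\|_\pi\le B$. Put $D=\frac1m\sum_{i=1}^mh(s_i)$ and $\theta=2\kappa/m$. From any initial state,*
$$\|\mathbb ED\|\le\theta B,\qquad \mathbb E\|D\|^2\le2\theta(1+\theta)B^2.$$

We use the parameters of [13], rounded up to integers:
$$M_1=\Big\lceil\frac{112\kappa\max\{\sigma,\sigma^2\}}{\epsilon^2}\Big\rceil,\quad M_2=\Big\lceil\frac{16\kappa}{\epsilon}\Big\rceil,\quad r=\Big\lceil\frac1\epsilon\Big\rceil,\quad T=\Big\lceil\frac{16\bar L\Delta}{\epsilon^2}\Big\rceil.\tag{2}$$

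**Proposition 4.2.** *Under Assumptions 2.1 and 2.2, with $\epsilon\le1$ and parameters (2), every $t$ satisfies*
$$\big(\mathbb E\|v_t-\nabla F(x_t)\|^2\big)^{1/2}\le\tfrac9{32}\epsilon.$$

**Theorem 4.3.** *Under the same conditions, if $F(x_0)-\inf F\le\Delta$, then $\mathbb E\|\nabla F(\tilde x_T)\|\le3\epsilon$. For fixed $\sigma,\bar L,\Delta$, the algorithm uses $O(\tau_{mix}\pi_{min}^{-1/2}\epsilon^{-3})$ samples.*

This implies Theorem 4.4 of [13]. It does not by itself match Theorem 3.1, because $\pi_{min}$ depends on $\epsilon$ in the hard instance. Skipping a few samples before each batch closes the gap. Neither theorem relies on this last result.

**Proposition 4.4.** *Fix $M\ge2$ and the other parameters. For all sufficiently small $\epsilon$, with numerical implied constants,*
$$N^\epsilon_{mix}=\Theta(\tau L\Delta\sigma^2\epsilon^{-4}),\qquad \bar N^\epsilon_{mix}=\Theta(\tau\bar L\Delta\sigma\epsilon^{-3}).$$

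## 5 Proof Idea of the Lower Bounds

Here and in Appendices A and B, subscripts on $x$ denote coordinates. The chain has a rare state $0$ and a common state $1$, with $\pi=(q,1-q)$ and $0<q\le1/2$. For even $d\ge2$, the instance has the form
$$f(x;s)=\sum_{i=1}^dU(x_i)+\frac{H_s(x)}{\pi(s)},\qquad F(x)=\sum_{i=1}^dU(x_i)+H_0(x)+H_1(x).\tag{3}$$
The term $H_s$ links $x_{i-1}$ to $x_i$ for the indices $i$ of parity $s$. It is $\sqrt2$-Lipschitz for every $d$, so we can reweight all of it at once.

**Lemma 5.1.** *There are $U,H_0,H_1$ with the following properties.*

1. *$F\in\mathcal F(30d,5)$.*
2. *Assumptions 2.1 and 2.2 hold with $\sigma^2=4/q$ and $\bar L=5/\sqrt q$.*
3. *If $x$ vanishes beyond coordinate $k\ge0$, then $g(x;s)$ vanishes beyond coordinate $k+1$. It also vanishes at $k+1$ unless $k+1\equiv s\pmod 2$.*
4. *If $x_d=0$, then $\|\nabla F(x)\|\ge1$.*

By part 3, each pair of new coordinates requires a new visit to the rare state. We choose the chain so that these visits are about $\tau/q$ steps apart. By part 4, an algorithm needs $d/2$ of them. Both rates then follow by rescaling.

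## 6 Limitation

As in [13], the chains are finite and time-homogeneous. The lower bounds concern zero-respecting algorithms that cannot evaluate new gradients on past samples. We do not address arbitrary randomized algorithms, which [1] covers in the i.i.d. case.

## 7 Conclusion

A coupling term with bounded gradient reduces both Markovian lower bounds to counting the jumps of a two-state chain. The rates $\tau\epsilon^{-4}$ and $\tau\epsilon^{-3}$ are exact when $\tau$ bounds the mixing time, and fail when it bounds the hitting time. The guarantee for MaC-SPIDER holds as originally stated.

## A Constructions of the Markov Chain and the Hard Function

### A.1 Construction of the Markov chain

At each step, redraw the state from $\pi=(q,1-q)$ with probability $1/\tau$, and otherwise keep it. After $k$ steps the total variation distance to $\pi$ is at most $(1-1/\tau)^k$. Hence
$$P(1,0)=q/\tau,\qquad \tau_{mix}\le\lceil2\tau\rceil\le3\tau,\qquad \tau_{hit}=\tau/q.\tag{4}$$

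### A.2 Construction of the function

Define
$$u(t)=\max\{-|t|,\ t-10\},\qquad U(t)=\int_{10}^tu(a)\,da.$$
The function $u$ is $1$-Lipschitz, it is nonpositive exactly on $(-\infty,10]$, and $|u(t)|$ is the distance from $t$ to $\{0,10\}$. Thus $U\ge0$ and $U(0)=25$.

For a vector $z$ with coordinatewise positive part $z_+$, define
$$H(z)=\begin{cases}\frac12\|z_+\|^2,&\|z_+\|\le1,\\[2pt] \|z_+\|-\frac12,&\|z_+\|>1,\end{cases}\qquad\text{so that}\qquad\nabla H(z)=\frac{z_+}{\max\{1,\|z_+\|\}}.$$
The map $\nabla H$ projects onto the nonnegative orthant and then onto the unit ball. It is therefore $1$-Lipschitz and has norm at most $1$.

With the convention $x_0=10$, the *links* are
$$z_i=x_{i-1}-x_i-4,\qquad 1\le i\le d.$$
In (3), take
$$H_0(x)=H(z_2,z_4,\dots,z_d),\qquad H_1(x)=H(z_1,z_3,\dots,z_{d-1}).$$
Let $y_i$ be the entry of $\nabla H$ that belongs to link $i$, and set $y_{d+1}=0$. Then $0\le y_i\le1$, with $y_i>0$ only if $z_i>0$, and
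$$\partial_iF(x)=u(x_i)-y_i+y_{i+1}.\tag{5}$$

**Proof of Lemma 5.1.**

*Part 1.* Links of the same parity involve disjoint coordinates, so the linear part of $x\mapsto(z_i)_{i\equiv s}$ has norm at most $\sqrt2$. Hence $\|\nabla H_s\|\le\sqrt2$ and $\nabla H_s$ is $2$-Lipschitz. So $\nabla F$ is $5$-Lipschitz. Also $F\ge0$ and $F(0)=25d+5.5\le30d$.

*Part 2.* Only the term $\nabla H_s/\pi(s)$ is random, and $\sum_s1/\pi(s)\le2/q$. The variance is therefore at most $\sum_s\|\nabla H_s\|^2/\pi(s)\le4/q$. By the triangle inequality in $L^2(\pi)$, the mean-squared smoothness constant is at most $1+2\sqrt{2/q}\le5/\sqrt q$.

*Part 3.* We have $u(x_i)=0$ for $i>k$. For $i>k+1$ we have $z_i=-4$, so $y_i=0$. Beyond coordinate $k$, only link $k+1$ can contribute to $g(x;s)$. It contributes there only at coordinate $k+1$, and only if its parity is $s$.

*Part 4.* Suppose that $x_d=0$ and $\|\nabla F(x)\|<1$. By (5), $|u(x_i)|<2$ for every $i$. So each of $x_0,\dots,x_d$ is either *low*, meaning in $(-2,2)$, or *high*, meaning in $(8,12)$.

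If $y_i>0$, then $x_{i-1}-x_i>4$, which forces $x_{i-1}$ to be high and $x_i$ to be low. Since $x_i$ is low, $y_{i+1}=0$ and $u(x_i)\le0$. Then (5) gives $\partial_iF(x)\le-y_i$. It follows that $\|\nabla F(x)\|\ge\|y\|$.

Since $x_0$ is high and $x_d$ is low, some link $i$ goes from high to low, and it has $z_i>2$. The entries of $y$ with the parity of $i$ then form a unit vector. So $\|y\|\ge1$, a contradiction. ∎

## B Lower Bounds for Both Settings

**Proof of Theorem 3.1.** Let $0<q\le1/2$ and $L\Delta\ge1200\epsilon^2$. Set
$$d=2\Big\lfloor\frac{L\Delta}{1200\epsilon^2}\Big\rfloor,\qquad\lambda=\frac{10\epsilon}L,\qquad f^*(x;s)=2\epsilon\lambda f(x/\lambda;s).$$
By Lemma 5.1, the mean $F^*$ is $L$-smooth with initial gap at most $600\epsilon^2d/L\le\Delta$. The oracle has variance at most $16\epsilon^2/q$ and mean-squared smoothness constant at most $L/\sqrt q$. Moreover, $\|\nabla F^*(x)\|\ge2\epsilon$ whenever $x_d=0$.

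Run a zero-respecting algorithm on $n$ samples, and track the largest coordinate that has been nonzero in an answer. By part 3 of the lemma, it rises one unit at a time, to odd values in state $1$ and to even values in state $0$. So $\hat x_d\ne0$ requires at least $d/2$ jumps from $1$ to $0$.

By (4), the expected number of such jumps is at most $nq/\tau$. Markov's inequality gives
$$\mathbb E\|\nabla F^*(\hat x)\|\ge2\epsilon\Big(1-\frac{2nq}{\tau d}\Big).$$
Accuracy $\epsilon$ therefore requires
$$n\ge\frac{\tau d}{4q}\ge\frac{\tau L\Delta}{4800\,q\,\epsilon^2}.\tag{6}$$

It remains to choose $q$ and $L$.

| Quantity | $q$ | $L$ | Bound (6) |
|---|---|---|---|
| $N^\epsilon_{mix}$ | $16\epsilon^2/\sigma^2$ | $L$ | $\tau L\Delta\sigma^2/(76800\epsilon^4)$ |
| $\bar N^\epsilon_{mix}$ | $16\epsilon^2/\sigma^2$ | $\bar L\sqrt q$ | $\tau\bar L\Delta\sigma/(19200\epsilon^3)$ |
| $N^\epsilon_{hit}$ | $1/2$ | $L$ | $\tau L\Delta/(2400\epsilon^2)$ |
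| $\bar N^\epsilon_{hit}$ | $1/2$ | $\bar L\sqrt q$ | $\tau\bar L\Delta/(2400\sqrt2\,\epsilon^2)$ |

In each row the hypotheses give $q\le1/2$, $\ 16\epsilon^2/q\le\sigma^2$ and $L\Delta\ge1200\epsilon^2$. By (4), the chain lies in the required class. Since $\sigma/\epsilon\ge6$, the first two rows dominate the two-term bounds in the theorem. ∎

## C Chains with Bounded Hitting Time

**Proof of Proposition 3.3.** In a finite irreducible chain, the mean return time to a state $w$ is $1/\pi(w)$ [9, Chapter 1]. So $\pi(w)\ge1/\tau_{hit}$ for every $w$, and $|\mathcal S|\le\tau_{hit}$.

Waiting for the states one after another takes expected time at most $\tau_{hit}^2$. By Markov's inequality, a block of $\lceil2c_0^2\tau^2\rceil$ samples contains every state with probability at least $1/2$, whatever the past.

Start at $x_0=0$ and query $x_t$ throughout one block. If the supports of the answers cover that of $\nabla F(x_t)$, set $x_{t+1}=x_t-\nabla F(x_t)/L$. Otherwise set $x_{t+1}=x_t$. This rule is zero-respecting, and it is admissible because the algorithm in Section 2.5 is chosen after the instance.

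The step is taken whenever the block contains every state, since $\nabla F(x_t)=\sum_s\pi(s)g(x_t;s)$. (An algorithm that sees the states and knows $\pi$ can step on just these blocks, without knowing $F$.) Each step lowers $F$ by at least $\|\nabla F(x_t)\|^2/(2L)$, so
$$\sum_{t\ge0}\mathbb E\|\nabla F(x_t)\|^2\le4L\Delta.$$
Hence some $t$ with $1\le t\le\lceil4L\Delta/\epsilon^2\rceil$ has $\mathbb E\|\nabla F(x_t)\|\le\epsilon$. The same argument applies with $\bar L$. ∎

## D Convergence Analysis of MaC-SPIDER

### D.1 Proof of Lemma 4.1 and Proposition 4.2

**Proof of Lemma 4.1.** Let $\|h\|_\infty=\max_s\|h(s)\|$, which is at most $\|h\|_\pi/\sqrt{\pi_{min}}$. The operator $P$ preserves $\pi$-means and does not increase $\|\cdot\|_\infty$. By the definition of $\tau_{mix}$, the operator $P^{\tau_{mix}}$ at least halves this norm on functions of mean zero. Thus
$$\sum_{k\ge0}\|P^kh\|_\infty\le2\tau_{mix}\|h\|_\infty\le2\kappa B.\tag{7}$$
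This gives the bound on $\mathbb ED$.

The scalar function $\|h(\cdot)\|-\mathbb E_\pi\|h\|$ also has mean zero and $\pi$-norm at most $B$. Applying (7) to it gives $\sum_{i=1}^m\mathbb E\|h(s_i)\|\le(m+2\kappa)B$.

Expanding the square, counting the diagonal twice and using the Markov property, we get
$$m^2\,\mathbb E\|D\|^2\le2\sum_{i=1}^m\mathbb E\Big\langle h(s_i),\sum_{k=0}^{m-i}P^kh(s_i)\Big\rangle.\tag{8}$$
By (7), the right side is at most $4\kappa B\cdot(m+2\kappa)B=2\theta(1+\theta)m^2B^2$. ∎

**Proof of Proposition 4.2.** Let $D_j$ be the average computed at iteration $j$ minus the $\pi$-mean of the function being averaged. Let $\mathbb E_j$ condition on everything before that batch. If $t_0$ is the largest multiple of $r$ not exceeding $t$, then
$$e_t:=v_t-\nabla F(x_t)=\sum_{j=t_0}^tD_j,\qquad t-t_0\le1/\epsilon.$$

Apply Lemma 4.1 conditionally. For $j=t_0$ we have $B=\sigma$ and $\theta\max\{\sigma,\sigma^2\}\le\epsilon^2/56$. For $j>t_0$ we have $\theta\le\epsilon/8$, and we may take $B=\epsilon/4$ because $\bar L\|x_j-x_{j-1}\|\le\epsilon/4$. Hence
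$$\mathbb E\|D_{t_0}\|^2\le\frac{\epsilon^2}{27},\qquad\text{and for }j>t_0,\qquad \mathbb E\|D_j\|^2\le\frac{\epsilon^3}{56},\quad\|\mathbb E_jD_j\|\le\frac{\epsilon^2}{32}.$$

The vectors $D_{t_0}$ and $D_j-\mathbb E_jD_j$, for $j>t_0$, are orthogonal in $L^2$. Centering does not increase second moments. Adding the biases back by the triangle inequality gives
$$\big(\mathbb E\|e_t\|^2\big)^{1/2}\le\Big(\frac{\epsilon^2}{27}+\frac{\epsilon^2}{56}\Big)^{1/2}+\frac{\epsilon}{32}\le\frac9{32}\epsilon.\qquad∎$$

### D.2 Proof of Theorem 4.3

The step length $\ell_t=\eta_t\|v_t\|$ is at most $\epsilon/(4\bar L)$, with equality when $\|v_t\|\ge2\epsilon$. In all cases, therefore, $\ell_t\|v_t\|\ge\frac{\epsilon}{4\bar L}(\|v_t\|-2\epsilon)$. Assumption 2.2 makes $F$ an $\bar L$-smooth function, so
$$F(x_t)-F(x_{t+1})\ge\ell_t\|v_t\|-\ell_t\|e_t\|-\frac{\bar L}2\ell_t^2\ge\frac{\epsilon}{4\bar L}\Big(\|\nabla F(x_t)\|-2\|e_t\|-\frac{17}8\epsilon\Big).$$
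Summing over $t$ and using $T\ge16\bar L\Delta/\epsilon^2$ gives
$$\mathbb E\|\nabla F(\tilde x_T)\|\le\frac{19}8\epsilon+2\max_t\mathbb E\|e_t\|.\tag{9}$$
By Proposition 4.2, this is at most $3\epsilon$. The number of samples is at most $\lceil T/r\rceil M_1+TM_2=O(\kappa\epsilon^{-3})$. ∎

### D.3 Proof of Proposition 4.4

Theorem 3.1 gives the lower bounds. For the upper bounds, run Algorithm 1 from $x_0=0$ with $T$ as in (2) and
$$M_1=\lceil448\tau_{mix}\sigma^2/\epsilon^2\rceil,\qquad M_2=28\tau_{mix}r.$$
In the mean-squared smooth setting take $r=\lceil\sigma/\epsilon\rceil$. In the smooth setting take $r=1$ and read $L$ for $\bar L$. No differences are then formed, so Assumption 2.2 is not needed. Both versions are zero-respecting.

*Independent stationary batches.* The halving property used for (7) gives
$$\delta_k:=\max_s\sum_{s'}|P^k(s,s')-\pi(s')|\le2\cdot2^{-\lfloor k/\tau_{mix}\rfloor}.$$
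For $h$ as in Lemma 4.1, the Cauchy–Schwarz inequality gives
$$\|P^kh(s)\|^2\le\delta_k\sum_{s'}\big(P^k(s,s')+\pi(s')\big)\|h(s')\|^2.$$
Averaging over $\pi$ yields $\|P^kh\|_\pi^2\le2\delta_kB^2$, so $\sum_k\|P^kh\|_\pi\le7\tau_{mix}B$.

A stationary batch has $\mathbb ED=0$, and by (8) it has $\mathbb E\|D\|^2\le14\tau_{mix}B^2/m$. If all batches were independent and stationary, orthogonality would give $\mathbb E\|e_t\|^2\le\epsilon^2/16$. Then (9) would give accuracy $3\epsilon$.

*One trajectory.* Discard $b=\tau_{mix}\lceil2\log_2T\rceil$ samples before each batch. Given the earlier batches, each batch is then within $T^{-2}$ of a stationary one in total variation. So the joint law of the $T$ batches is within $1/T$ of that of independent stationary batches.

For any values of the samples,
$$\|\nabla F(x_t)\|\le\|\nabla F(0)\|+T\epsilon/4\le\sqrt{2\bar L\Delta}+T\epsilon/4\le T\epsilon.$$
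The change of law therefore adds at most $\epsilon$, and $\mathbb E\|\nabla F(\tilde x_T)\|\le4\epsilon$.

The cost is at most $\lceil T/r\rceil M_1+T(M_2+b)$. For small $\epsilon$ we have $1\le\log T\le\sigma/\epsilon\le T$. The cost is then $O(\tau T\sigma^2/\epsilon^2)$ for $r=1$, and $O(\tau T\sigma/\epsilon)$ for $r=\lceil\sigma/\epsilon\rceil$. Replacing $\epsilon$ by $\epsilon/4$ completes the proof. ∎
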